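# Generic exactness of first-order conditions in Lipschitz vector optimization with inequality and equality constraints

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the problem $\min_C f(x)$, $g(x)\in -K$, $h(x)=0$, where $C$, $K$ are closed convex cones and $\emptyset\ne\operatorname{int}C\neq\mathbb R^m$. For locally Lipschitz $f$, $g$ and a $C^1$ function $h$ of full rank, Ginchev, Guerraggio and Rocca gave Dini derivative conditions necessary for a $w$-minimizer and stronger ones sufficient for an $i$-minimizer. We show that the gap between these conditions, and the smoothness and rank assumptions on $h$, disappear generically in the following sense. Let $K$ be polyhedral with nonempty interior, and let the data range over the Lipschitz maps with piecewise continuous directional derivative, which include all semialgebraic Lipschitz maps. For an open and dense set of data in the Lipschitz norm, the necessary conditions, the sufficient conditions, $w$-minimality and $i$-minimality are equivalent at every feasible point. A second theorem perturbs only $f$ and admits an arbitrary $K$ and differences of convex functions. It holds on compact sets, under an error bound, with the necessary conditions in Kuhn-Tucker form. The first theorem fails for general Lipschitz data and for nonpolyhedral $K$.

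*Keywords*: vector optimization, Lipschitz optimization, Dini derivatives, optimality conditions, isolated minimizers, genericity

*MSC 2020*: 90C29, 90C31, 90C46, 49J52

## 1. Introduction

We consider local solutions of the problem

$$\min_C f(x),\quad g(x)\in -K,\quad h(x)=0, \tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R^m$, $g\colon\mathbb R^n\to\mathbb R^p$, $h\colon\mathbb R^n\to\mathbb R^q$ are locally Lipschitz and $C\subset\mathbb R^m$, $K\subset\mathbb R^p$ are closed convex cones. Throughout, $C\ne\mathbb R^m$ and $\operatorname{int}C\neq\emptyset$. The cases $p=0$ and $q=0$ are allowed.

Extending [13], Ginchev, Guerraggio and Rocca [14] proved for $h\in C^1$ with linearly independent gradients the chain

$$\text{sufficient conditions}\Rightarrow i\text{-minimizer}\Rightarrow w\text{-minimizer}\Rightarrow\text{necessary conditions}.$$

None of the arrows can be reversed in general. On the evidence of an example they also suggest that $i$-minimizers are typical. We prove that all three arrows can be reversed, at all feasible points at once, for an open and dense set of data with piecewise continuous directional derivative, provided $K$ is polyhedral with nonempty interior (Theorem 2). The function $h$ may be nonsmooth and no constraint qualification is assumed. Theorem 3 is a counterpart on compact sets for fixed constraints satisfying an error bound. It covers arbitrary $K$ and differences of convex functions. Both theorems concern slightly perturbed problems, since for an individual problem the equivalence can fail even with polynomial data.

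Pointwise conditions are known under weaker assumptions than those of [14]. Stable data are treated in [16], quasidifferentiable constraints in [6], and directional conditions in [12] and [17]. Such conditions do not close the gap, because $x^2$ and $x^3$ have the same first-order data at $0$. For scalar problems second-order conditions are generically exact, see [20] and, for semialgebraic data, [8]. A qualification for abs-smooth problems is shown to be generic in [3]. Ekeland's principle [9] makes one point an $i$-minimizer by a small Lipschitz perturbation, and [19] proves density of vector problems which are well-posed at some efficient point. Here all stationary points, usually a continuum, must be handled by one perturbation. For this we adapt to nonsmooth maps the jiggling technique of Thurston [21], in the form given by Fokma, del Pino and Toussaint [10], whose colouring argument goes back to Donaldson [7].

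## 2. Preliminaries

The spaces $\mathbb R^k$ carry the Euclidean norm, $B(x,r)$ is an open ball, and $S$ is the unit sphere of $\mathbb R^n$. We write $d(y,A)$ for the distance to a set and $D(y,A)=d(y,A)-d(y,\mathbb R^k\setminus A)$ for the oriented distance. The latter is $1$-Lipschitz in $y$ and negative exactly on $\operatorname{int}A$.

The positive polar of a cone $M$ is $M'$. For feasible $x^0$ put $K'[-g(x^0)]=\{\eta\in K'\colon\langle\eta,g(x^0)\rangle=0\}$. Its positive polar $K[-g(x^0)]$ is the tangent cone to $K$ at $-g(x^0)$. It contains $K$ and $K+g(x^0)$. If $K$ is polyhedral, there are only finitely many such tangent cones, and $g(x^0)+z\in-K$ for all sufficiently small $z\in-K[-g(x^0)]$.

A feasible point $x^0$ is a *$w$-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$ near $x^0$. It is an *$i$-minimizer* with constant $\delta>0$ if $D(f(x)-f(x^0),-C)\ge\delta\|x-x^0\|$ for all feasible $x$ near $x^0$. In this inequality $D$ may be replaced by $d$.

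The Dini derivative $\Phi'_u(x)$ of a locally Lipschitz map $\Phi\colon\mathbb R^n\to\mathbb R^k$ is the set of cluster points of $(\Phi(x+tu)-\Phi(x))/t$ as $t\to0^+$. If it is a singleton for all $u$, then $\Phi$ is *directionally differentiable* at $x$ and $\Phi'(x)$ denotes the map $u\mapsto\Phi'_u(x)$. In this case

$$\Phi(x+v)=\Phi(x)+\Phi'(x)(v)+o(\|v\|). \tag{2}$$

Let $\mathcal H$ be the space of positively homogeneous Lipschitz maps $\mathbb R^n\to\mathbb R^k$ with the norm $\max_S\|F\|$. The value of $k$ will be clear from the context. The subset $\mathcal H_L$ of maps with $\operatorname{Lip}F\le L$ is compact. A map $\psi$ on $\mathbb R^n$ is *$\varepsilon$-small* if $\sup\|\psi\|\le\varepsilon$ and $\operatorname{Lip}\psi\le\varepsilon$.

A *filtration* is a finite chain of closed sets $\emptyset=X_0\subset X_1\subset\dots\subset X_N=\mathbb R^n$. Its *pieces* are the possibly empty sets $X_j\setminus X_{j-1}$. Two filtrations have a common refinement, formed by the sets $X_{j-1}\cup(X_j\cap\tilde X_l)$ in lexicographic order. Its pieces are the pairwise intersections of their pieces.

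We denote by $\mathcal P$ the set of Lipschitz, everywhere directionally differentiable maps $\Phi\colon\mathbb R^n\to\mathbb R^k$ whose derivative is *piecewise continuous*. This means that the restriction of $x\mapsto\Phi'(x)\in\mathcal H$ to each piece of some filtration is continuous. The set $\mathcal P$ is a vector space, which we norm by $\|\Phi(0)\|+\operatorname{Lip}\Phi$. It contains the Lipschitz $C^1$ maps. By the chain rule it is closed under composition.

It also contains every semialgebraic Lipschitz map $\Phi$. Indeed, $\Phi$ is directionally differentiable, and the graphs of $\Phi'(x)|_S$ form a semialgebraic family of compact sets. By Hardt's theorem [4, Theorem 9.3.2] this family is topologically a product over each stratum of a finite stratification of $\mathbb R^n$. On a stratum the graphs therefore vary continuously in the Hausdorff metric. For maps with a common Lipschitz constant this is continuity in $\mathcal H$. It remains to take for $X_j$ the union of the strata of dimension less than $j$.

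In particular, data built from $C^1$ functions by sums, maxima, minima and norms coincide on any given ball with an element of $\mathcal P$.

## 3. Problems with regular equality constraints

Put $\Phi=(f,g,h)$. At a feasible point $x^0$ consider the conditions

$$\mathbb N\qquad\begin{cases}\forall u\ne0\ \ \forall(y,z,0)\in\Phi'_u(x^0)\ \ \exists(\xi,\eta)\in C'\times K'[-g(x^0)]\colon\\ (\xi,\eta)\neq(0,0)\text{ and }\langle\xi,y\rangle+\langle\eta,z\rangle\ge0,\end{cases}$$

$$\mathbb S\qquad\begin{cases}\forall u\ne0\ \ \forall(y,z,0)\in\Phi'_u(x^0)\ \ \exists(\xi,\eta)\in C'\times K'[-g(x^0)]\colon\\ \langle\xi,y\rangle+\langle\eta,z\rangle>0.\end{cases}$$

Let $M=C\times K[-g(x^0)]$. By separation, the multipliers in $\mathbb N$ exist if and only if $(y,z)\notin-\operatorname{int}M$, and those in $\mathbb S$ exist if and only if $(y,z)\notin-M$.

For $h\in C^1$ only the directions $u\in\ker h'(x^0)$ occur, and $\mathbb N$, $\mathbb S$ are the conditions $\mathbb N'$, $\mathbb S'$ of [14], imposed for all such $u\neq0$.

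**Theorem 1** ([14, Theorem 2]). *Let $f$, $g$ be locally Lipschitz, let $h\in C^1$, and let $h'(x^0)$ have rank $q$ at the feasible point $x^0$. If $x^0$ is a $w$-minimizer, then $\mathbb N$ holds. If $\mathbb S$ holds, then $x^0$ is an $i$-minimizer.*

It is noted in [14] that an $i$-minimizer satisfies $\mathbb S$ under an additional constraint qualification. The limits of Theorem 1 are seen already for $n=m=1$, $C=\mathbb R_+$, $x^0=0$. For $f=x^3$ the condition $\mathbb N$ holds at a point which is not a $w$-minimizer. For $f=x^2$ we have a $w$-minimizer which is not an $i$-minimizer. For $f=x$, $h=x^2$ we have an $i$-minimizer violating $\mathbb N$.

## 4. Problems with Lipschitz equality constraints

We first show that a small perturbation can move the directional derivatives at all points into a prescribed open set, provided this set can be reached from any element of $\mathcal H$ by adding an arbitrarily small linear map. Then we exhibit such a set on which the first-order test is conclusive. We begin with a standard smoothing.

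**Lemma 1.** *Let $X\subset\mathbb R^n$ be closed and nonempty and let $\psi$ be $\varepsilon$-small. There is a $2\varepsilon$-small map $\tilde\psi$, of class $C^1$ off $X$, with $\|\tilde\psi-\psi\|\le d(\cdot,X)^2$.*

Proof. Take a smooth locally finite partition of unity $(\rho_i)_{i\ge1}$ on $\mathbb R^n\setminus X$ with compact supports in this set. Choose mollifications $\psi_i$ of $\psi$ such that $\sup\|\psi_i-\psi\|$ is at most $d(\operatorname{supp}\rho_i,X)^2$ and at most $2^{-i}\varepsilon/(1+\operatorname{Lip}\rho_i)$. Put $\tilde\psi=\psi$ on $X$ and $\tilde\psi=\sum\rho_i\psi_i$ off $X$. This map is continuous, is bounded by $\varepsilon$, and satisfies the stated inequality. Off $X$ its derivative $\sum\rho_i\psi_i'+\sum(\psi_i-\psi)\rho_i'$ has norm at most $2\varepsilon$. Splitting a segment at its first and last point in $X$, if there are any, we get $\operatorname{Lip}\tilde\psi\le2\varepsilon$. □

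Let $Z$ be a compact metric space, and give $Z\times\mathcal H$ the sum metric. We call $\mathcal U\subset Z\times\mathcal H$ *admissible* if it is open and, for every $(z,\Psi)$, the linear maps $A$ with $(z,\Psi+A)\in\mathcal U$ are dense among all linear maps. In the next lemma it is essential that $\theta$ and $\mathcal K$ do not depend on $Y$ and $J$.

**Lemma 2.** *Let $\mathcal U$ be admissible and $\varepsilon>0$. There exist $\theta>0$ and a compact set $\mathcal K\subset\mathcal U$ with the following property. Let $X'\subset X''\subset\mathbb R^n$ be closed, $Y=X''\setminus X'$, and let $J\colon Y\to Z$ be such that, for each $x\in Y$, $\operatorname{dist}(J(y),J(x))\le\theta$ for all $y\in Y$ near $x$. Then there is an $\varepsilon$-small $\psi\in\mathcal P$, of class $C^1$ off $X''$, such that*

$$\psi'(x)=0\ \ (x\in X'),\qquad (J(x),\psi'(x))\in\mathcal K\ \ (x\in Y).$$

Proof. We may assume $\varepsilon\le1$ and $Y\ne\emptyset$.

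*The model map.* Put $w(x)=\max(0,2-\max_j|x_j|)$, and let $\beta\colon\mathbb R^n\to\mathbb R^n$ have the components $\max(-w(x),\min(x_j,w(x)))$. Then $\beta(x)=x$ on $B(0,1)$, and $\beta$ vanishes outside $Q=[-2,2]^n\subset B(0,R)$, where $R=3\sqrt n$. Both $\sup\|\beta\|$ and $\operatorname{Lip}\beta$ are at most $\sqrt n$. Since $\beta$ is piecewise affine, $\beta'$ is constant on each relatively open cell of a finite hyperplane arrangement. Let $b$ be the number of cells.

*The constants.* Let $\nu$ be the overlap number found below, which depends only on $n$. For each $\alpha>0$ there is $\delta(\alpha)>0$ with this property:

$(*)$ for any $z\in Z$ and any $b^\nu$ maps $\Psi_l\in\mathcal H_1$ there is a linear $A$ with $\|A\|\le\alpha$ such that all $(z,\Psi_l+A)$ have distance at least $\delta(\alpha)$ from the complement of $\mathcal U$.

Indeed, maximize over $\|A\|\le\alpha$ the least of these distances, truncated at $1$. The result is a continuous function on the compact set $Z\times(\mathcal H_1)^{b^\nu}$. It is positive, because a finite intersection of open dense sets is dense.

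Choose successively $\alpha_1,\dots,\alpha_\nu>0$ with

$$\sqrt n\sum_c\alpha_c\le\frac\varepsilon2,\qquad\sqrt n\sum_{c'>c}\alpha_{c'}\le\frac{\delta(\alpha_c)}4\quad(c=1,\dots,\nu).$$

Put $\delta=\min_c\delta(\alpha_c)$ and $\theta=\delta/8$. Let $\mathcal K$ consist of the points of $Z\times\mathcal H_1$ at distance at least $\delta/2$ from the complement of $\mathcal U$.

*The covering.* For $x\notin X'$ let $\rho(x)$ be the supremum of the $t\in(0,1]$ for which $B(x,t)\cap X'=\emptyset$ and $\operatorname{diam}J(Y\cap B(x,t))\le\delta/4$. Put $\rho=0$ on $X'$. The function $\rho$ is $1$-Lipschitz and positive off $X'$. Hence $r=\rho^2/(8R)$ has Lipschitz constant at most $1/(4R)$.

Take a maximal family of points $a_i\in Y$ for which the balls $B(a_i,r_i/4)$, $r_i=r(a_i)$, are disjoint. It is at most countable. Each $y\in Y$ satisfies $\|y-a_i\|<(r(y)+r_i)/4$ for some $i$, whence $\|y-a_i\|<r_i$. So the balls $B_i=B(a_i,r_i)$ cover $Y$.

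On $B_i^*=B(a_i,Rr_i)$ we have $\frac34r_i\le r\le\frac54r_i$. Thus $B_i^*$ misses $X'$, and $\frac35\le r_l/r_i\le\frac53$ whenever $B^*_l$ meets $B^*_i$. Comparing volumes, we see that each $B_i^*$ meets at most $\nu=\nu(n)$ of these balls, itself included. The same argument applied to $B(x,Rr(x))$ shows that the family is locally finite off $X'$. Colour the indices one after another with colours $1,\dots,\nu$ so that balls $B_i^*$ of the same colour are disjoint.

*The perturbation.* We define successively

$$\varphi_c(x)=\sum_{i\text{ of colour }c}r_iA_i\,\beta\Big(\frac{x-a_i}{r_i}\Big),$$

where the $A_i$ are linear maps with $\|A_i\|\le\alpha_c$. For any choice of the $A_i$ the terms have disjoint supports, so $\operatorname{Lip}\varphi_c\le\sqrt n\,\alpha_c$ and $\|\varphi_c\|\le\alpha_c\rho^2$. In particular $\varphi_c'=0$ on $X'$. Also $\varphi_c'=A_i$ on $B_i$ when $i$ has colour $c$. If $P_j$ is the union of the cells of dimension at most $j$, then $\varphi_c'$ is locally constant on each piece of the filtration formed by $\emptyset$, $X'$, the sets

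$$X'\cup\bigcup_{i\text{ of colour }c}\big(a_i+r_i(Q\cap P_j)\big),\quad j=0,\dots,n,$$

and $\mathbb R^n$. Hence $\varphi_c\in\mathcal P$.

Suppose $\varphi_1,\dots,\varphi_{c-1}$ are chosen and $i$ has colour $c$. On $B_i$ the derivative $(\varphi_1+\dots+\varphi_{c-1})'$ takes at most $b^\nu$ values, all in $\mathcal H_1$. Choose $A_i$ by $(*)$ for these values, $z=J(a_i)$ and $\alpha=\alpha_c$.

The sum $\varphi=\sum_c\varphi_c$ is $\varepsilon/2$-small. If $x\in Y\cap B_i$ and $i$ has colour $c$, the distance of $(J(x),\varphi'(x))$ from the complement of $\mathcal U$ is at least $\delta(\alpha_c)-\delta/4-\delta(\alpha_c)/4\ge\delta/2$. Finally, apply Lemma 1 to $\varphi$ and $X''$. The resulting map $\psi$ is $C^1$ off $X''$ and satisfies $\psi'=\varphi'$ on $X''$, so it has all the required properties. □

**Lemma 3.** *Let $\mathcal V\subset\mathcal H$ be open, and suppose that for every $F\in\mathcal H$ the linear maps $A$ with $F+A\in\mathcal V$ are dense. For every $\Phi_0\in\mathcal P$ and $\varepsilon>0$ there is an $\varepsilon$-small $\psi\in\mathcal P$ such that all the derivatives $(\Phi_0+\psi)'(x)$, $x\in\mathbb R^n$, lie in one compact subset of $\mathcal V$.*

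Proof. Let $X_0,\dots,X_N$ be a filtration for $\Phi_0$. Put $Z=\mathcal H_L$ with $L=\operatorname{Lip}\Phi_0+\varepsilon$, and $\mathcal U=\{(F,\Psi)\colon F+\Psi\in\mathcal V\}$. Take $\mathcal K$ from Lemma 2 for $\varepsilon/N$. For $j=1,\dots,N$ obtain $\psi_j$ from that lemma with $X'=X_{j-1}$, $X''=X_j$ and $J=(\Phi_0+\psi_1+\dots+\psi_{j-1})'$. This $J$ is continuous on $X_j\setminus X_{j-1}$, since the earlier $\psi_l$ are $C^1$ off $X_{j-1}$. The later $\psi_l$ have zero derivative on $X_j$. So for $\psi=\sum\psi_j$ all derivatives of $\Phi_0+\psi$ lie in $\{F+\Psi\colon(F,\Psi)\in\mathcal K\}$. □

Now let $k=m+p+q$ and write $F\in\mathcal H$ as $F=(P,H)$, where $H$ has values in $\mathbb R^q$. Let $M\ne\mathbb R^{m+p}$ be a closed convex cone with nonempty interior, and let $\delta\ge0$. We denote by $\mathcal A(M,\delta)$ the set of $F$ such that

$$d\big(F(u),(-M)\times\{0\}\big)>\delta\quad\text{for all }u\in S.$$

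We denote by $\mathcal B(M,\delta)$ the set of $F$ for which there is an affine map $v\colon\mathbb R^q\to\mathbb R^n$ with

$$D\big(P(v(s)),-M\big)<-\delta\|v(s)\|\ \ (\|s\|\le1),\qquad\langle H(v(s)),s\rangle>\delta\|v(s)\|\ \ (\|s\|=1). \tag{3}$$

The first inequality forces $v(s)\neq0$ for $\|s\|\le1$. Both sets are open. As $\delta\downarrow0$ they increase to $\mathcal A(M,0)$ and $\mathcal B(M,0)$.

**Lemma 4.** *For every $F\in\mathcal H$ the linear maps $A$ with $F+A\in\mathcal A(M,0)\cup\mathcal B(M,0)$ are dense.*

Proof. Since $F$ is arbitrary, it suffices to find arbitrarily small such maps.

Let $q\ge n$. Consider the linear maps $A\colon\mathbb R^n\to\mathbb R^q$ for which $H+A$ has a zero on $S$. They form the image of the manifold $\{(u,B)\colon u\in S,\ B\text{ linear},\ Bu=0\}$ under the locally Lipschitz map $(u,B)\mapsto B-\langle u,\cdot\rangle H(u)$. The manifold has dimension $(n-1)(q+1)<nq$, so the image has measure zero. For every other $A$ we have $(P,H+A)\in\mathcal A(M,0)$.

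Let $q<n$ and $F\notin\mathcal A(M,0)$. Then $P(u)\in-M$ and $H(u)=0$ for some $u\in S$. Fix $e\in\operatorname{int}M$ and $\tau>0$, and put $P_\tau=P-\tau\langle u,\cdot\rangle e$, so that $P_\tau(u)\in-\operatorname{int}M$. Let $V\perp u$ be a $q$-dimensional subspace with orthogonal projector $\pi$. By Rademacher's theorem $H|_{u+V}$ has a derivative $B\colon V\to\mathbb R^q$ at some point $a\in u+V$ with

$$P_\tau(a)\in-\operatorname{int}M,\qquad\|H(a)\|<\tau,\qquad\|a\|<2.$$

Choose a linear $B_1\colon V\to\mathbb R^q$ with $\|B_1\|<\tau$ and $B+B_1$ invertible. Put

$$Ax=B_1\pi(x-\langle u,x\rangle a)-\langle u,x\rangle H(a).$$

Then $\|A\|\le4\tau$, $Aa=-H(a)$ and $A|_V=B_1$. For $v(s)=a+\lambda(B+B_1)^{-1}s$ we get $(H+A)(v(s))=\lambda s+o(\lambda)$ as $\lambda\to0^+$, uniformly in $\|s\|\le1$. Taking $\lambda$ small shows that $(P_\tau,H+A)\in\mathcal B(M,0)$. □

We can now prove the main result.

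**Theorem 2.** *Let $K$ be polyhedral with nonempty interior. For every $\Phi_0=(f_0,g_0,h_0)\in\mathcal P$ and $\varepsilon>0$ there exist an $\varepsilon$-small $\psi\in\mathcal P$ and $\delta>0$ with the following property. If $\Phi=(f,g,h)$ is any map with $\operatorname{Lip}(\Phi-\Phi_0-\psi)\le\delta$, then at every feasible point $x^0$ of* (1) *the following statements are equivalent:*

(a) *$x^0$ is a $w$-minimizer;*

(b) *$\mathbb N$ holds;*

(c) *$\mathbb S$ holds;*

(d) *$x^0$ is an $i$-minimizer.*

*Moreover,* (d) *then holds with the constant $\delta$. In particular, the data for which* (a)–(d) *are equivalent at all feasible points contain an open dense subset of $\mathcal P$.*

Proof. Let $M$ run through the finitely many cones $C\times T$, where $T$ is a tangent cone of $K$. By Lemma 4 the set $\mathcal V=\bigcap_M(\mathcal A(M,0)\cup\mathcal B(M,0))$ satisfies the assumptions of Lemma 3. Take $\psi$ from that lemma. By compactness there is $\delta>0$ such that

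$$(\Phi_0+\psi)'(x)\in\mathcal A(M,3\delta)\cup\mathcal B(M,3\delta)\quad\text{for all }x\text{ and all }M.$$

Let $\Phi$ and $x^0$ be as in the statement. Put $M=C\times K[-g(x^0)]$ and $F=(P,H)=(\Phi_0+\psi)'(x^0)$. By (2),

$$\|\Phi(x^0+v)-\Phi(x^0)-F(v)\|\le2\delta\|v\|\quad\text{for small }v. \tag{4}$$

*Case 1: $F\in\mathcal A(M,3\delta)$.* By (4),

$$d\big(\Phi(x^0+v)-\Phi(x^0),(-M)\times\{0\}\big)\ge\delta\|v\|\quad\text{for small }v.$$

Hence $(y,z)\notin-M$ whenever $(y,z,0)\in\Phi'_u(x^0)$ and $u\ne0$. This gives (c) and (b). If $x^0+v$ is feasible, then $h(x^0+v)=0$ and $g(x^0+v)-g(x^0)\in-K[-g(x^0)]$. The left-hand side is then $d(f(x^0+v)-f(x^0),-C)$. This gives (d) with constant $\delta$, and (a).

*Case 2: $F\in\mathcal B(M,3\delta)$.* We use Brouwer's theorem in place of the implicit function theorem, as Halkin [15] did. Let $v(s)$ be as in (3), with $3\delta$ for $\delta$. Write $(P_t,H_t)(v)=(\Phi(x^0+tv)-\Phi(x^0))/t$. For small $t>0$, (4) yields

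$$D\big(P_t(v(s)),-M\big)<-\delta\|v(s)\|\ \ (\|s\|\le1),\qquad\langle H_t(v(s)),s\rangle>0\ \ (\|s\|=1).$$

By the second inequality and Brouwer's theorem, $H_t(v(s_t))=0$ for some $s_t$ with $\|s_t\|\le1$. The points $x_t=x^0+tv(s_t)$ tend to $x^0$ and satisfy

$$h(x_t)=0,\qquad g(x_t)-g(x^0)\in-K[-g(x^0)],\qquad f(x_t)-f(x^0)\in-\operatorname{int}C.$$

As $K$ is polyhedral, $x_t$ is feasible for small $t$. So (a) and (d) fail.

Along a suitable sequence $t\to0^+$ we have $v(s_t)\to u\ne0$ and $P_t(v(s_t))\to(y,z)$. Since $\Phi$ is Lipschitz, $(y,z,0)\in\Phi'_u(x^0)$. Also $D((y,z),-M)\le-\delta\|u\|<0$. So (b) and (c) fail. □

We add two remarks. First, the map $\Phi$ in Theorem 2 need not be directionally differentiable, and adding constants to it does not affect the hypothesis. Thus one perturbation serves for all right-hand sides of the constraints.

Second, regular equality constraints need not be perturbed. Suppose that $h_0\in C^1$ has rank $q$ on a compact set $X$. Then the conclusion holds at the feasible points of $X$ with a $\psi$ whose last $q$ components vanish, so the conditions of Theorem 1 themselves become necessary and sufficient. To see this, repeat the proof of Lemma 3 with the sets $X_j\cap X$, with $Z=\mathcal H_L\times h_0'(X)$, and with perturbations of $P$ only. Admissibility follows as in Lemma 4, using $P_\tau$ and $v(s)=u+\lambda H^+s$, where $H^+$ is a right inverse of the linear map $H$.

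Example 1. In [14, Example 1] one has $C=\mathbb R^2_+$, $K=\mathbb R_+$ and

$$f=(x_1,-x_2),\qquad g=\min(x_1,x_2),\qquad h=(x_1-x_2)^2-x_1-x_2.$$

With $t=x_1-x_2$ the feasible set is the arc $x=\frac12(t^2+t,t^2-t)$, $|t|\le1$. Theorem 1 leaves the points $t=\pm\frac12$ undecided. For $\varepsilon>0$ replace $f$ by

$$\big(x_1+\varepsilon|t+\tfrac12|,\ -x_2-\varepsilon|t-\tfrac12|\big).$$

Along the curve $h=0$ the first component decreases up to $t=-\frac12$ and then increases. The second increases up to $t=\frac12$ and then decreases. All one-sided slopes have modulus at least $\varepsilon$.

For $t\in[-1,-\frac12]\cup(\frac12,1]$ each of the two tangent directions increases some component, so $\mathbb S$ holds. For $t\in(-\frac12,\frac12]$ both components have negative derivative in the direction of decreasing $t$. So has $g$ at $t=0$, the only point of this interval where it is active. Hence $\mathbb N$ fails on this interval, and no point remains undecided.

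## 5. Problems with fixed constraints

In this section $K$ is any closed convex cone and only $f$ is perturbed. We also enlarge the class of data. Let $\mathcal Q$ be the vector space of maps $\Phi+\Theta\circ\Gamma$, where $\Phi\in\mathcal P$, the map $\Gamma\colon\mathbb R^n\to\mathbb R^l$ is $C^1$ for some $l$, and each component of $\Theta$ is a difference of two finite convex functions on $\mathbb R^l$. Convex functions may have dense sets of kinks, so Lemma 3 does not apply.

Fix a unit vector $e\in\operatorname{int}C$ and let $\sigma(y)=\min\{t\colon y\in te-C\}$ be the scalarizing function of [11]. It is sublinear, with some Lipschitz constant $\ell$, and $\sigma(y+te)=\sigma(y)+t$. It is nonpositive exactly on $-C$ and negative exactly on $-\operatorname{int}C$. Put

$$s_f(x)=\liminf_{v\to0}\frac{\sigma(f(x+v)-f(x))}{\|v\|}.$$

Then $|s_f-s_{\tilde f}|\le\ell\operatorname{Lip}(f-\tilde f)$, and $|s_{f+\psi e}-s_f|\le\operatorname{Lip}\psi$ for scalar $\psi$. Our aim is to keep $s_f$ away from zero.

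We call $f$ *$\theta$-regular on $Y$* if it is directionally differentiable at the points of $Y$ and there are orthogonal projectors $\pi_x$, $x\in Y$, such that for each $x\in Y$ and all $y\in Y$ near $x$

$$\|(I-\pi_x)(y-x)\|\le\theta\|y-x\|,\qquad\|\pi_y-\pi_x\|\le\theta,\qquad\|(f'(y)-f'(x))\circ\pi_x\|\le\theta. \tag{5}$$

The next lemma sorts points by the approximate dimension of a subdifferential, in the spirit of [1].

**Lemma 5.** *For $f\in\mathcal Q$ there is $N$ such that for every $\theta>0$ there is a filtration with $N$ pieces, on each of which $f$ is $\theta$-regular.*

Proof. Let $f=\Phi+\Theta\circ\Gamma$, let $c$ be one of the $2m$ convex functions occurring in $\Theta$, and put $a=c\circ\Gamma$. Then $a'(x)$ is the support function of $\Gamma'(x)^T\partial c(\Gamma(x))$. Hence $w^a_x(u)=a'(x)(u)+a'(x)(-u)$ is a seminorm. Let $w_x$ be the sum of these $2m$ seminorms.

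Upper semicontinuity of $\partial c$ gives $a'(y)(u)\le a'(x)(u)+o(1)$ as $y\to x$, uniformly in $\|u\|\le1$. Apply this to $u$ and $-u$, and use $a'(y)(u)\ge-a'(y)(-u)$. With the same uniformity we obtain

$$w_y(u)\le w_x(u)+o(1),\qquad\|(\Theta\circ\Gamma)'(y)(u)-(\Theta\circ\Gamma)'(x)(u)\|\le w_x(u)+o(1). \tag{6}$$

We also have the semismoothness property (cf. [18])

$$w_y(y-x)=o(\|y-x\|)\quad\text{as }y\to x. \tag{7}$$

Indeed, let $y_j=x+t_ju_j$ with $t_j\to0^+$ and $u_j\to u$ in $S$, and let $\zeta_j\in\partial c(\Gamma(y_j))$. By monotonicity of $\partial c$, each cluster point of $(\zeta_j)$ maximizes $\langle\cdot,\Gamma'(x)u\rangle$ over $\partial c(\Gamma(x))$. So $\langle\zeta_j,\Gamma'(y_j)u_j\rangle\to a'(x)(u)$ for every choice of the $\zeta_j$. This gives $w^a_{y_j}(u_j)\to0$.

Put $\lambda=\min(\theta/8,1/2)$ and $\eta_j=\lambda^{n+1-j}$ for $j=0,\dots,n$. Let $O_j$ be the set of $x$ for which $w_x<\eta_j$ on $V\cap S$ for some $j$-dimensional subspace $V$. These sets are open by (6), and $O_0=\mathbb R^n$. So the sets $Y_j=O_j\setminus\bigcup_{i>j}O_i$ are the $n+1$ pieces of a filtration. For $x\in Y_j$ choose such a subspace $V_x$ and let $\pi_x$ project onto it. We claim that

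$$w_x(u)\le\eta_j\|u\|\quad\Longrightarrow\quad\|(I-\pi_x)u\|\le4\lambda\|u\|. \tag{8}$$

This is trivial for $j=n$. Let $j<n$ and let $v\perp V_x$ be a unit vector. Since $x\notin O_{j+1}$, we have $w_x\ge\eta_{j+1}$ at some unit vector of $V_x+\mathbb Rv$. Therefore $w_x(v)\ge\eta_{j+1}-\eta_j\ge\eta_{j+1}/2$. Under the hypothesis of (8) it follows that

$$\tfrac12\eta_{j+1}\|(I-\pi_x)u\|\le w_x((I-\pi_x)u)\le w_x(u)+w_x(\pi_xu)\le2\eta_j\|u\|,$$

which proves the claim.

Let $y\in Y_j$ be near $x\in Y_j$. By (6), $w_y<\eta_j$ on $V_x\cap S$, so (8) at $y$ gives $\|(I-\pi_y)\pi_x\|\le4\lambda$. For orthogonal projectors of equal rank this norm equals $\|\pi_y-\pi_x\|$. By (7) and (8), $\|(I-\pi_y)(y-x)\|\le4\lambda\|y-x\|$. The first two inequalities in (5) follow.

Finally, pass to the common refinement with a fixed filtration for $\Phi$. On its pieces the third expression in (5) is at most $\lambda+o(1)$, by (6). The number of pieces does not depend on $\theta$. □

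**Lemma 6.** *For $L,\varepsilon>0$ there exist $\theta,\delta>0$ with the following property. Let $X'\subset X''$ be closed, and let $f$ be locally Lipschitz and $\theta$-regular on $Y=X''\setminus X'$, with $f'(x)\in\mathcal H_L$ for $x\in Y$. Then there is an $\varepsilon$-small scalar function $\psi$, of class $C^1$ off $X''$, with $|s_{f+\psi e}|\ge\delta$ on $Y$.*

Proof. We may assume $Y\neq\emptyset$.

*Directions in the range of $\pi_x$.* Let $Z$ be the product of the set of orthogonal projectors with $\mathcal H_L$, with the sum metric. For scalar $\Psi\in\mathcal H$ put

$$\mu(\pi,F,\Psi)=\min\{\sigma(F(u))+\Psi(u)\colon u\in S,\ \pi u=u\},$$

and put $\mu=1$ if $\pi=0$. This function is continuous. If the minimum is $0$ and is attained at $u$, then subtracting $\tau\langle u,\cdot\rangle$, $\tau>0$, from $\Psi$ makes it negative. Hence $\mathcal U=\{\mu\ne0\}$ is admissible.

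By (5), the map $J(x)=(\pi_x,f'(x)\circ\pi_x)$ satisfies $\operatorname{dist}(J(y),J(x))\le(L+2)\theta$ for $y\in Y$ near $x$. So for small $\theta$ Lemma 2 gives an $\varepsilon/4$-small $\psi_1\in\mathcal P$ with $|\mu(J(x),\psi_1'(x))|\ge\delta_1>0$ on $Y$. Neither $\delta_1$ nor the bound on $\theta$ depends on $f$ or $Y$.

For $x\in Y$ the function $G_x=\sigma\circ f'(x)+\psi_1'(x)$ is Lipschitz with constant $L_1=\ell L+\varepsilon$. Put

$$\gamma=\frac{\delta_1}{2(L_1+\delta_1)},\qquad c=\min\Big(\frac\varepsilon8,\frac{\delta_1}2\Big),\qquad\delta=\frac{c\gamma}4,$$

and require also $\theta\le\gamma/4$.

*A choice of signs.* Let $f_1=f+\psi_1e$. By (2), the function $s(x)=\min_SG_x$ is the pointwise limit on $Y$ of the continuous functions $\min_{u\in S}j\,\sigma(f_1(x+u/j)-f_1(x))$. Thus $\{s>-\delta\}$ and $\{s<\delta\}$ are $F_\sigma$ subsets of the $\sigma$-compact set $Y$. So $Y$ is a union of compact sets $E_1,E_2,\dots$ carrying signs $\iota_l=\pm1$ with $\iota_ls>-\delta$ on $E_l$. Let $\chi(x)$ be the sign of the first $E_l$ containing $x$.

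For fixed $j$ the compact sets $\{x\in E_l\colon d(x,E_1\cup\dots\cup E_{l-1})\ge1/j\}$, $l\le j$, are disjoint, and $\chi$ is constant on each. Choose a Lipschitz function $\chi_j\colon\mathbb R^n\to[-1,1]$ equal to $\chi$ on them. For each $x\in Y$ we have $\chi_j(x)=\chi(x)$ for all large $j$.

*The remaining directions.* We use the $\chi_j$ at rapidly decreasing distances from $X''$, a device related to the extension of Baire one functions in [2]. Choose $1\ge t_1>t_2>\dots\to0$ with $t_j\operatorname{Lip}\chi_j\le2^{-j}$. Let $\omega_j(x)$ be the length of $[t_{j+1},t_j]\cap[0,d(x,X'')]$, and put $\psi_2=c\sum_j\chi_j\omega_j$. Since $\sum_j|\omega_j(x)-\omega_j(y)|\le\|x-y\|$ and $\sum_j\omega_j\operatorname{Lip}\chi_j\le1$, the function $\psi_2$ is $2c$-small.

Fix $x\in Y$. Only indices with $t_{j+1}<\|v\|$ contribute to $\psi_2(x+v)$. For small $v$ these indices satisfy $|\chi_j(x+v)-\chi(x)|\,\omega_j(x+v)\le2^{-j}\|v\|$. Therefore $\psi_2(x+v)=c\chi(x)d(x+v,X'')+o(\|v\|)$, and

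$$s_{f_1+\psi_2e}(x)=\liminf_{t\to0^+}\ \min_{u\in S}\Big(G_x(u)+c\chi(x)\frac{d(x+tu,X'')}t\Big). \tag{9}$$

Let $S_1=\{u\in S\colon\|(I-\pi_x)u\|\le\gamma\}$ and $S_2=S\setminus S_1$. A point $y\in X''$ nearest to $x+tu$, $u\in S$, satisfies $\|y-x\|\le2t$, so it lies in $Y$ when $t$ is small. By (5), for all small $t$,

$$d(x+tu,X'')\ge t\|(I-\pi_x)u\|-2\theta t\ge\gamma t/2\quad(u\in S_2).$$

If $\mu(J(x),\psi_1'(x))\le-\delta_1$, then (9) is at most $-\delta_1+c\le-\delta$. Otherwise $G_x(u)\ge\delta_1\|u\|$ on the range of $\pi_x$, so that $G_x\ge\delta_1(1-\gamma)-L_1\gamma=\delta_1/2>\delta$ on $S_1$. There are two possibilities.

1. $\chi(x)=1$. Then $G_x>-\delta$ on $S$, and (9) is at least $\min(\delta_1/2,-\delta+c\gamma/2)=\delta$.
2. $\chi(x)=-1$. Then $G_x(u)<\delta$ for some $u\in S$, necessarily in $S_2$, and (9) is at most $\delta-c\gamma/2=-\delta$.

It remains to apply Lemma 1 to the $\varepsilon/2$-small function $\psi_1+\psi_2$ and the set $X''$. This does not change the value (9). □

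**Lemma 7.** *Let $f\in\mathcal Q$, let $X\subset\mathbb R^n$ be compact and $\varepsilon>0$. There is an $\varepsilon$-small scalar function $\psi$ with $\inf_X|s_{f+\psi e}|>0$.*

Proof. Take $N$ from Lemma 5. Let $L-\varepsilon$ be a Lipschitz constant of $f$ on an open ball containing $X$. Choose $\varepsilon_1,\dots,\varepsilon_N$ successively, with $\theta_j,\delta_j$ given by Lemma 6 for $L,\varepsilon_j$, so that $\sum_j\varepsilon_j\le\varepsilon$ and $\sum_{l>j}\varepsilon_l\le\delta_j/2$. Only now take the filtration $(X_j)$ of Lemma 5, for $\theta=\frac12\min_j\theta_j$.

Obtain $\psi_j$ by applying Lemma 6 to $f+(\psi_1+\dots+\psi_{j-1})e$ with $X'=X\cap X_{j-1}$ and $X''=X\cap X_j$. This map is $2\theta$-regular on $X''\setminus X'$, because the earlier $\psi_l$ are $C^1$ off $X'$. For $\psi=\sum\psi_j$ we get $|s_{f+\psi e}|\ge\delta_j/2$ on $X''\setminus X'$. □

Let $\Sigma$ be the feasible set of (1), and put $\Delta(x)=d(g(x),-K)+\|h(x)\|$.

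**Theorem 3.** *Let $K$ be a closed convex cone, let $g$, $h$ be locally Lipschitz, and let $X\subset\Sigma$ be compact. Suppose that $\Delta\in\mathcal Q$ and that $d(\cdot,\Sigma)\le\kappa\Delta$ in a neighbourhood of $X$ for some $\kappa>0$. For every $f_0\in\mathcal Q$ and $\varepsilon>0$ there exist an $\varepsilon$-small scalar function $\psi$ and $\delta>0$ with the following property. If $\operatorname{Lip}(f-f_0-\psi e)\le\delta$, then at every $x^0\in X$ the statements* (a), (c), (d) *of Theorem* 2 *are equivalent to each other and to*

(b′) *$\mathbb N$ holds with $\xi\neq0$.*

*The set of points of $X$ at which they hold is the same for all such $f$.*

Proof. We use exact penalization (cf. [5]). Let $L-\varepsilon-1$ be a Lipschitz constant of $f_0$ on an open ball containing $X$, and put $\Lambda=\ell L\kappa$. Apply Lemma 7 to $f_0+\Lambda\Delta e$ to get $\psi$. If $\delta\le1$ is small enough, then for all $x^0\in X$ and all $f$ as in the statement the number

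$$s=s_{f+\Lambda\Delta e}(x^0)=\liminf_{v\to0}\frac{\sigma(f(x^0+v)-f(x^0))+\Lambda\Delta(x^0+v)}{\|v\|}$$

is nonzero, and its sign does not depend on $f$.

Let $s>0$. Since $\Delta=0$ on $\Sigma$ and $\sigma(y)\le\ell\,d(y,-C)$, we get (d) and (a). Suppose $(y,z,0)\in(f,g,h)'_u(x^0)$ with $u\neq0$ and $z\in-K[-g(x^0)]$. Then $z$ is tangent to $-K$ at $g(x^0)$, so $\Delta(x^0+t_ju)=o(t_j)$ along the corresponding sequence. Hence $\sigma(y)\ge s\|u\|>0$, that is, $y\notin-C$. This proves (c). It also gives (b′), because a strict inequality survives a small change of $\xi$ in $C'\ne\{0\}$.

Let $s<0$. Take $v_j\to0$ for which the quotient above is at most $s/2$. Let $x_j\in\Sigma$ be nearest to $x^0+v_j$. Then $\|x_j-x^0\|\le2\|v_j\|$ and, for large $j$, $\|x_j-x^0-v_j\|\le\kappa\Delta(x^0+v_j)$. By the choice of $\Lambda$,

$$\sigma(f(x_j)-f(x^0))\le\tfrac s2\|v_j\|\le\tfrac s4\|x_j-x^0\|.$$

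The middle term is negative, so $x_j\ne x^0$, and (a) and (d) fail. Divide by $\|x_j-x^0\|$ and pass to a subsequence. We obtain $u\in S$ and $(y,z,0)\in(f,g,h)'_u(x^0)$ with $y\in-\operatorname{int}C$ and $z\in-K[-g(x^0)]$. So (b′) and (c) fail. □

The assumption $\Delta\in\mathcal Q$ holds for every $K$ when $(g,h)=\Theta\circ\Gamma$ with $\Theta$, $\Gamma$ as above. In particular it holds for $C^1$ constraints and for differences of convex functions. Indeed, $d(z,-K)+\|w\|$ is a maximum of linear forms in $(z,w)$ with coefficients in $[-1,1]$. Its composition with $\Theta$ therefore becomes convex after adding the sum of the convex functions occurring in $\Theta$. Both assumptions on the constraints hold if a nonempty closed convex or closed semialgebraic set $\Sigma$ is described by the single equation $d(x,\Sigma)=0$.

## 6. Some comparison

The theorems of [20] and [8] use linear perturbations of a scalar objective and shifts of the constraints, and lead to quadratic growth at local minimizers. Smooth perturbations cannot give the first-order growth obtained here. Suppose that there are no constraints, $n\ge m$, and $f$ is differentiable at $x^0$. Then $f'(x^0)$ has a nontrivial kernel or is onto. So $f'(x^0)u\in-C$ for some $u\ne0$, and $x^0$ is not an $i$-minimizer. Thus the typicality of $i$-minimizers suggested in [14] is false for smooth data in these dimensions, whereas Theorem 2 proves it in $\mathcal P$.

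The result closest to our method is [10, Theorem 6.3]. It perturbs a piecewise smooth section, by a $C^1$-small amount, into a piecewise smooth solution of an open and fibrewise dense first-order relation. There the relation is imposed on the ordinary derivative on each simplex. Optimality at a kink depends on the whole nonlinear map $\Phi'(x)$. Lemma 3 controls this map at every point, with a uniform margin, and for maps which need not be piecewise smooth.

The last two observations show that the restrictions on the data and on $K$ cannot simply be dropped.

**Observation 1.** *Theorems 2 and 3 fail if $\mathcal P$ and $\mathcal Q$ are replaced by the space of all Lipschitz maps, even without constraints.*

Let $n=1$ and $C=\mathbb R^2_+$. Take a measurable set $E$ such that $E$ and its complement meet every interval in positive measure. Put $f_0(x)=(x,\int_0^x(2\cdot\mathbf 1_E-1))$. If $f=(f_1,f_2)$ and $\operatorname{Lip}(f-f_0)<1$, then $f_1$ is strictly increasing and $f_2$ is monotone on no interval. We show that $f$ has a $w$-minimizer which is not an $i$-minimizer.

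Choose $0\le a<b\le1$ with $f_2(b)<f_2(a)$, and put $\mu(x)=\min_{[a,x]}f_2$. Let $G$ be the set of $x\in(a,b)$ such that $\mu$ is constant on no neighbourhood of $x$. It is nonempty, closed in $(a,b)$ and without isolated points. On $G$ we have $f_2=\mu$. Hence $G$ is nowhere dense and consists of $w$-minimizers.

If all of them were $i$-minimizers, $G$ would be the union of the relatively closed sets

$$G_j=\{x\in G\colon f_2(y)-f_2(x)\ge(x-y)/j\ \text{ for }x-1/j\le y\le x\}.$$

By Baire's theorem, $\emptyset\ne G\cap U\subset G_j$ for some $j$ and some open interval $U$ shorter than $1/j$. There are $y<x$ in $G\cap U$ with $(y,x)\cap G=\emptyset$. Then $f_2(y)=\mu(y)=\mu(x)=f_2(x)$, which contradicts $x\in G_j$.

**Observation 2.** *Theorem 2 fails for the Lorentz cone $K=\{w\in\mathbb R^3\colon w_3\ge(w_1^2+w_2^2)^{1/2}\}$.*

Let $n=3$, $q=0$, $C=\mathbb R^2_+$, $f_0(x)=(x_3+2x_1,x_3-2x_1)$ and $g_0(x)=-x$. Let $\Phi=(f,g)\in\mathcal P$ with $\operatorname{Lip}(\Phi-\Phi_0)$ small. The derivative $\Phi'$ is continuous on the union $W$ of the interiors of the pieces, which is open and dense. By Rademacher's theorem $\Phi'(x)$ is linear almost everywhere, so $\Phi$ is $C^1$ on $W$. The map $-g$ is a bi-Lipschitz homeomorphism of $\mathbb R^3$. After adding an arbitrarily small constant to $g$, we may assume that its zero lies in $W$.

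In the coordinate $w=-g(x)$ the feasible set is $K$. The objective $\tilde f$, normalized by $\tilde f(0)=0$, is $C^1$ near $0$, and $\operatorname{Lip}(\tilde f-f_0)$ is small. Hence $\tilde f_1+\tilde f_2\ge\|w\|$ on $K$, and $\tilde f_2(w^t)<0$ for $w^t=(t,0,t)$, $t>0$.

Let $\bar w$ minimize $\tilde f_1+\tilde f_2$ on the compact set $\{w\in K\colon\tilde f(w)\in\tilde f(w^t)-C\}$. Then $\bar w$ is a $w$-minimizer, $\bar w\ne0$, and $\|\bar w\|=O(t)$. The cone $K$ contains a smooth two-dimensional surface through $\bar w$. For small $t$ the argument opening this section applies on that surface, so $\bar w$ is not an $i$-minimizer. Thus the equivalence of (a) and (d) holds on no open subset of $\mathcal P$ near $\Phi_0$. With $g_0$ kept fixed, Theorem 3 does apply to this problem.

We do not know whether Theorem 2 extends from $\mathcal P$ to differences of convex functions.
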